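# Optimal All-To-All Broadcast In Large Cayley Networks Of Maximum Connectivity

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an all-to-all broadcast, each of the N nodes of a network sends one piece of data to all the others. If each node has d incoming links and each link carries one piece per step, at least ⌈(N−1)/d⌉ steps are needed. This paper proves that the bound is attained in every d-connected Cayley graph or digraph of degree d ≥ 2 with N ≥ d^C nodes, where C is an absolute constant. No rotation or other additional symmetry is required. No node receives a piece twice, and every link is busy at every step except possibly the last. The connectivity assumption cannot be omitted.

## I. INTRODUCTION

Many interconnection networks of parallel computers are Cayley graphs. Tori, hypercubes, circulants, cube-connected cycles, star graphs and pancake graphs are examples. All-to-all broadcast, also called gossiping or allgather, is one of the basic collective communications that they must support.

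Consider the all-port model in which a link carries one indivisible piece of data per step. A node of in-degree d must receive N−1 pieces, so the broadcast takes at least ⌈(N−1)/d⌉ steps. This bound leaves almost no freedom. When d divides N−1, one idle link or one duplicated piece at any step is enough to miss it.

Jung and Sakho [1] asked which k-ary n-dimensional tori admit a broadcast with balanced links, no duplicates and shortest routes. Their answer is arithmetic: k must be odd and n a power of 2. Behind it lies a general question: what property of a network allows every link to deliver new data at every step?

This paper keeps the first two constraints and does not require shortest routes. It shows that, for large Cayley networks, maximum fault tolerance is enough. **If a Cayley network of degree d ≥ 2 is d-connected and has at least d^C nodes, its all-to-all broadcast time is exactly ⌈(N−1)/d⌉.** The group and the generators are otherwise arbitrary, and the links may be directed. The constant C is absolute, but it is large and has not been optimized.

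Section II reviews earlier work and Section III states the problem. Section IV develops the tools, Section V proves the theorem, and Section VI lists what remains open.

## II. RELATED WORKS

Earlier results fall into two classes: exact schedules for networks with a special structure, and approximate schedules for general networks.

In the first class, the bound ⌈(N−1)/d⌉ was attained for hypercubes in [2], [3]. Bermond, Kodate and Pérennes [4] attained it for Cayley graphs with a *complete rotation*, that is, a group automorphism permuting the generators cyclically. They require the non-identity nodes with short orbits to form an independent set which is not a cut. Their conjecture that this set is never a cut was disproved by Lichiardopol, and Thomson and Zhou [5] gave infinitely many counterexamples. Zhou [6] extended the criterion of [4] to other groups of automorphisms. These criteria apply only to arc-transitive graphs. Separate constructions give optimal schedules for two-dimensional tori [7] and near-optimal ones in higher dimensions [8]. Faber [3] showed that the diameter D can exceed the bound, and suggested that the time might be max(D, ⌈(N−1)/d⌉) in every vertex-symmetric network.

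In the second class, O((N/λ) log N) steps suffice in λ-edge-connected graphs [9], and routing comes within a factor O(log N) of the optimal time with coding [10]. Optimal bandwidth is attainable when data can be divided and pipelined [11]. These results do not give the exact number of steps.

The proof below uses several known ideas. Translating one broadcast tree to all sources is the method of [2]–[4]. Lemma 1 is the atom argument of Mader, Watkins and Hamidoune [12]–[14], and Lemma 4 uses Kemperman's transform [15]. Postponing an independent set of nodes appears in [4], and its use here follows the absorbing method [16]. The two substantial results quoted are due to DeVos and Mohar [17] and to Babai and Szegedy [18]. The main new steps are the exchange of Lemma 3, its use in Section V, and the construction of a reserve without idling any link in Section IV-C.

## III. PROBLEM DESCRIPTION

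### A. Definitions

*1) Cayley network:* Let G be a group of order N and let S ⊆ G∖{1} be a generating set with d ≥ 2 elements. The network has node set G and a link x → sx for each x ∈ G and s ∈ S. The case S = S⁻¹ is an undirected Cayley graph with full-duplex edges. The network is *d-connected* if it stays strongly connected after the deletion of fewer than d nodes. Put B = S ∪ {1}.

*2) All-to-all broadcast:* Each node starts with its own piece. At each step, each link may carry one piece that its tail held before that step. T denotes the least number of steps after which every node can hold every piece.

*3) Options:* For a finite set K, the elements of sK∖K are the *options* of the generator s. Put

c_g(K) = |gK∖K|, ∂K = BK∖K.

*4) Balanced step:* A *balanced step* from K adds to K distinct elements z_s (s ∈ S), each z_s being an option of s. A *partial step* does the same for a subset of S. A set is *reachable* if it is obtained from {1} by balanced steps. It is *completable* if G is obtained from it by balanced steps followed by at most one partial step.

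Options, steps and reachability will also be used in an infinite group.

### B. Properties of Cayley networks

**Property 1:** We have c_{g⁻¹}(K) = c_g(K) and c_{gh}(K) ≤ c_g(K) + c_h(K). Adding an element y to K changes c_s by at most 1. It increases c_s by 1 if neither sy nor s⁻¹y is in K.

This follows by writing c_g(K) as the number of x ∈ K with gx ∉ K.

**Property 2:** At least d links leave any nonempty proper subset of G. If the network is d-connected, then |XB| ≥ min(N, |X| + d) for every nonempty X.

The first statement holds in every connected vertex-transitive digraph [19]. For the second, (XB∖X)⁻¹ is the set of external in-neighbours of X⁻¹.

**Proposition 1:** If some reachable set is completable, then T = ⌈(N−1)/d⌉. The resulting broadcast has no duplicates and uses every link at every step except possibly the last.

Proof: Let {1} = K_0, K_1, … be the successive sets. After step t, the piece of node g will be held exactly by the nodes of K_t g. Suppose that step t+1 adds z_s = sk_s with k_s ∈ K_t. Then the link x → sx carries the piece of g = k_s⁻¹x. The tail x = k_s g holds that piece, and the head z_s g receives it for the first time. Since the z_s are distinct, it receives it only once. ∎

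One special family can be treated at once.

**Proposition 2:** If H = B∖{s} is a subgroup for some s ∈ S, then {1} is completable.

Proof: After the first step, the current set has the form K = W_0 ∪ {y}, where W_0 is a union of cosets Hg and y ∉ W_0. We preserve this form. Each h ∈ H∖{1} takes hy, which fills W = W_0 ∪ Hy. If W = G, this is the final partial step.

Otherwise at least d links leave W. They all have label s, so their tails are distinct. As |W∖K| = d−1, one of these tails is in K, and s takes the corresponding head. ∎

From now on, assume that **no set B∖{s} is a subgroup of G**.

Call the network a *p-ring* if its nodes can be partitioned into cyclically ordered blocks of equal size at most p, with two properties. The automorphisms preserve the cycle of blocks, and each link joins blocks at cyclic distance at most p. Put Φ(k) = 2000(dk)⁴.

**Proposition 3:** Suppose that c_s(Y) < k for all s ∈ S. Then min(|Y|, N−|Y|) ≤ Φ(k), or the network is a dk-ring.

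Proof: In a finite connected vertex-transitive graph of diameter D′, let A be a connected set containing at most half the vertices and having j external neighbours. We use two results.

- |A| ≤ j(D′+1), by [18].
- If D′ ≥ 31(j+1)², then either |A| ≤ 2j³ + j², or there is an invariant cycle of blocks of size a whose edges span at most b blocks, with ab ≤ j/2, by [17, Theorem 1.9].

Apply them to the underlying undirected graph. Fewer than k′ = 2dk edges join Y to its complement. So the smaller side has fewer than k′ components, each with fewer than k′ external neighbours.

Use the first result if D′ < 31(k′+1)², and the second otherwise. Unless the network is a dk-ring, each component has at most 124k′³ nodes. Finally 124k′⁴ ≤ Φ(k). ∎

## IV. MATHEMATICAL FOUNDATIONS

Subsection B serves to keep all links busy while the boundary ∂K is small. Subsection C finishes the broadcast once the boundary is large.

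### A. Definitions

*1) Deficiency:* For finite nonempty subsets X and Y of any group, put

δ_Y(X) = |X| + |Y| − |XY|.

Then δ_Y(gX) = δ_Y(X) ≤ min(|X|, |Y|). Since X ↦ |XY| is submodular, intersecting sets satisfy

δ_Y(X ∪ X′) + δ_Y(X ∩ X′) ≥ δ_Y(X) + δ_Y(X′). (1)

By Hall's theorem, K admits a balanced step if δ_K(A) ≤ 1 whenever 1 ∈ A ⊆ B.

*2) Obstacle:* An *obstacle* of Y is a finite subgroup H with δ_Y(H) ≥ 2, that is, with |HY∖Y| ≤ |H| − 2. If some coset Hy meets Y in exactly one element, then H is not an obstacle.

### B. Properties of the deficiency

**Lemma 1:** Fix a subgroup, and consider its finite nonempty subsets with at most 2M elements, where M may be infinite. Among those maximizing δ_Y, let X have least size, translated so that 1 ∈ X. If |X| ≤ M, then X is a subgroup.

Proof: For x ∈ X, both X ∩ xX and X ∪ xX belong to the family. By (1), both are maximizers. The minimality of X gives xX = X. ∎

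**Lemma 2:** Let H and H′ be finite subgroups with δ_L(H) ≥ 1 and δ_L(H′) ≥ 1. Then J = ⟨H, H′⟩ is the union of finite sets H = X_0 ⊆ X_1 ⊆ … such that

δ_L(X_i) ≥ 1 and |X_{i+1}| ≤ |X_i| + max(|H|, |H′|).

In particular, δ_L(J) ≥ 1 if J is finite.

Proof: By Lemma 1, the maximum of δ_L over the nonempty subsets of H is attained at a subgroup I. Thus

1 ≤ δ_L(H) ≤ δ_L(I) ≤ |I|.

Both deficiencies are congruent to |L| modulo |I|, so they are equal. Hence no nonempty subset of H has larger deficiency than H.

By (1), δ_L(X ∪ xH) ≥ δ_L(X) whenever x ∈ X. The same holds for H′. Starting from H and adjoining such cosets one at a time exhausts J. ∎

**Lemma 3:** Let K′ be obtained from K by a balanced step, and let H be an obstacle of K′. Suppose that |HB| ≥ |H| + d and δ_K(HB) ≤ 1. Then there are x ∈ K′∖K and y such that, with L = K′∖{x}, the set K″ = L ∪ {y} is also obtained from K by a balanced step, and every obstacle H′ of K″ satisfies:

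a) H′ is not contained in H;

b) δ_L(H) ≥ 1 and δ_L(H′) ≥ 1;

c) if J = ⟨H, H′⟩ is finite, it is an obstacle of K′ strictly larger than H.

Proof: The assumptions give

|HBK| ≥ |HB| + |K| − 1 ≥ |H| + |K′| − 1 > |HK′|.

So some y ∈ BK lies outside HK′. It is an option of some generator s. Let x be the element taken by s in the step leading to K′. Replacing x by y gives a balanced step.

If H′ ⊆ H, then H′y meets K″ only in y, so H′ is not an obstacle. This proves a).

Removing one element from Y lowers δ_Y by at most 1. This proves b).

Since H is an obstacle, Hx contains another element of K′. Thus x ∈ HL and JK′ = JL. Lemma 2 gives δ_{K′}(J) = δ_L(J) + 1 ≥ 2. Together with a), this proves c). ∎

**Lemma 4:** Let X, P and R be finite nonempty subsets of a group, with XP ⊆ R and |X| + |P| ≥ |R| + 2. Then the group has a finite subgroup whose order does not divide |R| + 1.

Proof: Among the pairs of nonempty sets with XP ⊆ R, maximize |X| + |P| and then minimize min(|X|, |P|). Inverting all three sets if necessary, assume |X| ≤ |P|. Replacing (X, P) by (Xx⁻¹, xP), assume 1 ∈ X.

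For x ∈ X, the products of the two pairs

(X ∩ Xx, P ∪ x⁻¹P) and (X ∪ Xx, P ∩ x⁻¹P)

lie in R. If P ∩ x⁻¹P were empty, the first pair would have total size at least 1 + 2|P|, exceeding the maximum. So both pairs are admissible, and both attain the maximum.

It follows that Xx = X, so X is a subgroup. By maximality XP = P, so |X| divides |P|. Finally |P| < |R| + 1 < |P| + |X|. ∎

### C. Properties of sets with a large boundary

Let Z ⊆ G have at most one element. A step *avoids* Z if it adds no element of Z.

**Lemma 5:** Let τ ≥ 2d+1 be an integer. Suppose that K admits a balanced step avoiding Z, and that c_r(K) ≥ 30d⁴τ for some r ∈ S. Then τ+1 balanced steps avoiding Z lead to a set K⁺ such that:

a) K⁺ admits a balanced step avoiding Z;

b) c_s(K⁺) ≥ τ for some s ∈ S∖{r};

c) if c_s(K) > 5d²τ for some s ∈ S∖{r}, then c_s(K⁺) ≥ 2d+1 for all s ∈ S.

Proof: The generator r will supply one new node at each step, and the generators with few options will take its neighbours at the next step.

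Put β = 5d²τ and A = {1} ∪ {s ∈ S : c_s(K) ≤ β}. Then r ∉ A. Call the generators outside A ∪ {r} *free*. Let E = (A ∪ A⁻¹)A, so that |E| ≤ 2d².

Take the given balanced step and omit the choice of r. Let U_0 be the resulting set. By Property 1, c_{g⁻¹}(U_0) ≤ 2(β+d) for g ∈ E. So the number of y ∈ rK∖K for which Ey meets U_0 ∪ Z is at most

d + 2d²(2β + 2d + 1) ≤ 21d⁴τ.

A given set Ey′ meets Ey for at most 4d⁴ values of y. We can therefore choose y_1, …, y_{τ+2} ∈ rK∖K so that the sets Ey_i are pairwise disjoint and avoid U_0 ∪ Z. Let W be their union.

Step 0 leads to U_0 ∪ {y_1}. For 1 ≤ i ≤ τ+1, step i is as follows.

- Each a ∈ A∖{1} takes ay_i.
- The generator r takes y_{i+1}.
- The free generators choose in turn. Let U consist of U_0 and all previous free choices made from step 1 on. The generator s takes some y ∈ sK∖K outside U ∪ W ∪ Z. It also requires ay ∉ U and a⁻¹y ∉ U for each a ∈ A∖{1} with c_a(U) ≤ 2d+1.

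A free choice exists, because the number of excluded options is at most

d(τ+2) + 2d²(τ+2) + 1 + 2d(2d+1) ≤ β.

All these steps are balanced and avoid Z. Let K⁺ be the set after step τ. Step τ+1 proves a).

With U taken after step τ, we have

K⁺ = U ∪ Ay_1 ∪ … ∪ Ay_τ ∪ {y_{τ+1}}.

For a ∈ A∖{1}, no link with label a joins two of these parts, because a^{±1}Ay_i ⊆ Ey_i. Hence

c_a(K⁺) ≥ c_a(U) + τ·c_a(A). (2)

For s ∈ S∖A, we have c_s(K⁺) > β − d(τ+1) ≥ τ.

If there is a free generator, b) follows. Otherwise A = B∖{r}, which is not a subgroup. Then aA ≠ A for some a ∈ A, and (2) gives b).

Under the assumption of c), there is a free generator, so U has received at least τ ≥ 2d+1 free choices. Each of them increases c_a(U) by 1 if c_a(U) ≤ 2d+1, and otherwise lowers it by at most 1. Thus c_a(U) ≥ 2d+1 at the end, for all a ∈ A∖{1}. With (2), this proves c). ∎

Put m = 400d⁸.

**Lemma 6:** Suppose that K admits a balanced step avoiding Z and that |∂K| ≥ m. Then at least one and at most 14d³ balanced steps avoiding Z lead to a set at which every generator has at least 2d+1 options.

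Proof: Some r has c_r(K) ≥ 400d⁷. Apply Lemma 5 with τ = 13d³. Afterwards, r has at least 400d⁷ − 14d⁴ ≥ 30d⁴(2d+1) options, and another generator has at least 13d³ > 5d²(2d+1). Apply Lemma 5 again with τ = 2d+1, and use c). The total number of steps is 13d³ + 2d + 3 ≤ 14d³. ∎

Call an application of Lemma 6 a *refill*.

**Proposition 4:** Let ψ be a nondecreasing integer function with ψ(k) ≥ k. Put

q = dψ(m), k_ψ = 120d⁵q, R_ψ = k_ψ(ψ(k_ψ) + 1).

Suppose that K admits a balanced step and that |G∖K| ≥ R_ψ. Suppose also that, for k = m and k = k_ψ,

K ⊆ Y and |∂Y| < k imply |G∖Y| ≤ ψ(k). (3)

Then K is completable.

Proof: We first surround q nodes without taking them. Any generator can later take any of these nodes. They will occupy the generators which would otherwise be idle at the end.

Put ν = |G∖K|. By (3), every superset of K which misses at least ν/2 nodes has a boundary of size at least m. Also, the sets BⁱK grow by at least k_ψ at a time until at most ψ(k_ψ) nodes remain. So every node is within distance

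ρ = ν/k_ψ + ψ(k_ψ)

of K, and ρ + 1 ≤ 2ν/k_ψ.

*Building the reserve.* Maintain a set Y and a subset Q ⊆ Y of reserved nodes. The set actually reached is Y∖Q. We require

(S ∪ S⁻¹)Q ⊆ Y∖Q. (4)

Under (4), every option at Y is an option of the same generator at Y∖Q. So a balanced step from Y is also a balanced step from Y∖Q.

Call Y *ready* if every generator has at least d+1 options. From a ready set, a greedy choice gives a balanced step which avoids any prescribed node and contains any other prescribed node of ∂Y. A refill followed by the addition of at most d nodes leaves a ready set.

Start with Y = K and Q = ∅, and refill once. Then repeat the following q times.

1. Choose z ∉ Y at maximum distance from Y. For each w ∈ (S ∪ S⁻¹)z, take a shortest path from Y to w. None of these paths contains z. List their nodes outside Y, path by path and in order. The list has at most 2dρ entries.
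2. For each listed node v, refill while avoiding z. If v is still outside Y, it belongs to ∂Y. In that case, make a balanced step which contains v and avoids z.
3. Refill while avoiding z. Then put z into both Y and Q, without making a step.

Condition (4) is preserved. Indeed all neighbours of z are now in Y. Moreover z is adjacent to no earlier reserved node, because it was outside Y.

The total number of nodes added to Y is at most

2dq(ρ+1)·15d⁴ ≤ ν/2.

So the boundary stays at least m, and all the refills are legitimate.

*Finishing.* Refill as long as |∂Y| ≥ m. When this stops, (3) shows that at most ψ(m) nodes are outside Y.

While Y ≠ G, let one generator take a node of ∂Y, and let the other d−1 take reserved nodes, which leave Q. By (4), a reserved node is an option of every generator at the set actually reached. The reserve suffices because q = dψ(m). Finally, take the remaining reserved nodes d at a time. Only the last step can be partial. ∎

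## V. PROOF OF THE OPTIMALITY

Assume that the network is d-connected and that N ≥ d^C. A quantity is called *bounded* if it is at most a fixed power of d, with an absolute exponent independent of C. The constant C is chosen last, so that N exceeds the finitely many bounded quantities needed below.

Let k_Φ be the number defined in Proposition 4 for ψ = Φ, and put

n_0 = Φ(k_Φ) + d + 1, M = Φ(n_0), p = dn_0.

These numbers are bounded. There are two cases.

### Case 1: The network is not a p-ring

Let M < |X| ≤ (d+1)M. Proposition 3, applied to X⁻¹, gives |XB| ≥ |X| + n_0. Therefore

δ_Y(X) ≤ 0 if B ⊆ Y, |Y| ≤ n_0 and M < |X| ≤ (d+1)M. (5)

Call Y *good* if δ_Y(X) ≤ 1 for all nonempty X with |X| ≤ (d+1)M. A good set admits a balanced step. The set B is reachable, and it is good by Property 2.

Let K ⊇ B be good, with |K| + d ≤ n_0. Suppose that no balanced step from K leads to a good set. By (5) and Lemma 1, every resulting set has an obstacle of order at most M. Choose such a set K′ and such an obstacle H with |H| as large as possible.

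Lemma 3 applies, because |HB| ≤ (d+1)M. The set K″ that it provides has an obstacle H′ of order at most M. Consider the sets X_i given by Lemma 2. Their sizes increase by at most M at a time, and (5) prevents them from lying in (M, 2M]. Hence |⟨H, H′⟩| ≤ M. Lemma 3 c) now contradicts the choice of H.

By induction, there is a reachable good set K with Φ(k_Φ) < |K| ≤ n_0. Proposition 3 gives (3) with ψ = Φ. By Proposition 4, K is completable.

### Case 2: The network is a p-ring

Large sets can now have small boundaries. We unroll the ring and make the broadcast advance quickly along it.

*The covering group.* Number the blocks cyclically, with 1 in block 0. The automorphism x ↦ xs⁻¹ acts on the blocks by a map i ↦ ±i + j with |j| ≤ p. Let ŝ be the map of ℤ given by the same formula.

Let Γ be the group generated by the pairs (s, ŝ), and identify S with this set of pairs. The first projection maps Γ onto G. Since G is transitive on the blocks, the second projection has more than two elements. It is therefore an infinite cyclic or infinite dihedral group.

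Let Γ_0 consist of the elements whose second component is a translation, and let e ∈ {1, 2} be its index. Let H_0 be the kernel of the second projection. It acts freely on each block, so h = |H_0| ≤ p. A finite subgroup of Γ meets Γ_0 inside H_0. Consequently,

the order of every finite subgroup of Γ divides eh. (6)

Let θ generate Γ_0/H_0. If e = 2, let f be the image in Γ/H_0 of a generator outside Γ_0. The image of any x ∈ Γ is uniquely θⁱ or fθⁱ. Call π(x) = i the *height* of x. Each height contains eh elements, and

π(xy) = π(y) ± π(x), with the sign + exactly when y ∈ Γ_0. (7)

The generators satisfy |π(s)| ≤ 2p, so a link changes the height by at most 2p.

The kernel of Γ → G is infinite and embeds in the group of translations. It is thus generated by some γ ∈ Γ_0 with π(γ) = n > 0. The elements of any n consecutive heights map bijectively onto G. Hence N = ehn, and heights are defined modulo n in G.

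For a finite set Y ⊆ Γ, let the *width* ω(Y) be the largest difference in height between two elements of Y in the same coset of Γ_0. Put w = ω(B) and μ = ehw. Both are bounded.

**Lemma 7:** In Γ, we have δ_B(X) ≤ 1 for all finite nonempty X. Moreover μ ≥ d.

Proof: If the first claim fails, Lemma 1 gives an obstacle H of B. This finite subgroup maps injectively into G, and its order is bounded. Property 2, applied to its image, gives |HB| ≥ |H| + d, a contradiction.

If e = 1, take X = H_0. Then |XB| ≤ |X| + μ.

If e = 2, the image of B lies in a set of the form

{θⁱ : i_0 ≤ i ≤ i_0 + w} ∪ {fθʲ : j_0 ≤ j ≤ j_0 + w}.

This set is invariant under left multiplication by fθ^{j_0−i_0}. Let X be the preimage of {1, fθ^{j_0−i_0}}. Again |XB| ≤ |X| + μ.

In both cases, the first claim gives μ ≥ d. ∎

**Lemma 8:** In Γ, there is an infinite sequence B = K_1, K_2, … of sets, each obtained from the previous one by a balanced step, such that K_t has no obstacle and ω(K_t) ≥ tw.

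Proof: Lemma 7 settles t = 1. Suppose that K = K_t has been constructed. By Lemma 1, δ_K(X) ≤ 1 for all finite nonempty X. So K admits a balanced step.

Choose b, b′ ∈ B realizing w, and u, u′ ∈ K realizing ω(K). By (7), after exchanging u and u′ if necessary, the heights of bu and b′u′ differ by ω(K) + w. These two elements lie in the same coset of Γ_0.

Since b ≠ b′, those of bu and b′u′ which are outside K form a partial step. Augmenting paths extend this matching to a balanced step and keep these elements covered. Hence some balanced step gives width at least (t+1)w.

Suppose that every such step leads to a set with an obstacle. Among these steps and their obstacles, choose K′ and H with |H| maximal, which is possible by (6). Apply Lemma 3, obtaining x, L and K″.

We first show that ω(L) = ω(K′). Put H_1 = H ∩ H_0. If x ∈ H_1L, then L contains an element with the same height and coset as x, and the equality is clear.

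Otherwise H ≠ H_1, because x ∈ HL. So |H| = 2|H_1| and |HK′∖K′| ≤ 2|H_1| − 2. The coset H_1x already accounts for |H_1| − 1 of these elements. Therefore every H_1-coset contained in HK′ meets K′. By (7), an element of H∖H_1 exchanges the two cosets of Γ_0 and preserves height differences within each. Thus the two parts of HK′, and hence the two parts of K′, have equal widths. Removing x affects only one part, so again ω(L) = ω(K′).

It follows that ω(K″) ≥ (t+1)w, so K″ has an obstacle H′. By Lemma 3 c) and the choice of H, the group J = ⟨H, H′⟩ is infinite. Lemma 2 gives finite sets X_i increasing to J with

|X_iL| < |X_i| + |L|. (8)

If some s ∈ S were outside J, we would have |X_iL| ≥ |X_i ∪ X_i s| = 2|X_i|. This contradicts (8) for large i. Hence J = Γ.

Take v, v′ ∈ L realizing ω(L), and put g = vv′⁻¹. The infinite cyclic subgroup ⟨g⟩ has index

eh·ω(L) ≥ (t+1)μ ≥ (t+1)d = |L|.

For large i, the finite set X_i meets every left coset of ⟨g⟩. Each of these cosets then contains an element of X_i g∖X_i. Therefore

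|X_iL| ≥ |X_i v ∪ X_i v′| ≥ |X_i| + |L|,

which contradicts (8). ∎

*Return to G.* Let σ_t be the difference between the largest and smallest heights in K_t. Then σ_t ≥ tw and σ_{t+1} ≤ σ_t + 4p. Take the largest t with σ_{t+1} < n, and let K be the image of K_t in G.

The projection is injective on K_{t+1}. So K is reachable and admits a balanced step. Also

|K| ≤ d(t+1) < dn/w = dN/μ. (9)

We have σ_t ≥ n − 8p, and K_t is connected by links which change the height by at most 2p. So every residue modulo n is within 4p of a height of K. By (7), G is covered by the sets gK with g ∈ Γ and |π(g)| ≤ 4p. The number of these elements g is bounded.

Their word length in S ∪ S⁻¹ is also bounded. To see this, put u = bb′⁻¹, where b, b′ ∈ B realize w. The subgroup ⟨u⟩ has index μ, so g = uʲg′ for some g′ of word length less than μ. Comparing heights gives |j| ≤ 4p + 2pμ.

For Y ⊇ K, Property 1 now gives

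|G∖Y| ≤ Σ_{|π(g)| ≤ 4p} c_g(Y) ≤ Λ|∂Y|,

with Λ a bounded positive integer. So (3) holds with ψ(k) = Λk, and R_ψ is bounded.

*Case 2.1:* |G∖K| ≥ R_ψ. Then K is completable by Proposition 4.

*Case 2.2:* |G∖K| < R_ψ. If μ ≥ d+1, then (9) would give |G∖K| > N/(d+1) ≥ R_ψ. So μ = d, and eh divides d.

Let Y be any set obtained from K by zero or more balanced steps, and put R = G∖Y. Since |Y| ≡ 1 modulo d,

eh divides |R| + 1. (10)

We claim that min(d, |R|) generators can take distinct options at Y. Otherwise, by König's theorem, all pairs consisting of a generator and one of its options are covered by sets S_1 ⊆ S and R_1 ⊆ R with |S_1| + |R_1| < min(d, |R|). Put X = (B∖S_1)⁻¹ and P = R∖R_1. Both sets are nonempty, and

XP ⊆ R, |X| + |P| ≥ |R| + 2. (11)

Since |R| is bounded and n ≥ N/(2p), the heights of R miss 2p consecutive residues. Lift R and P to Γ within an interval of n − 2p consecutive heights. A link changes the height by at most 2p, so it cannot cross the gap. Hence (11) also holds in Γ. Lemma 4 then contradicts (6) and (10), which proves the claim.

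Balanced steps can therefore continue until fewer than d nodes remain, and one partial step takes those. So K is completable.

### The result

Both cases provide a reachable completable set. Together with Propositions 1 and 2, they give the main result.

**Theorem:** There is an absolute constant C such that every d-connected Cayley network of degree d ≥ 2 with N ≥ d^C nodes satisfies

**T = ⌈(N−1)/d⌉.**

This time is attained without duplicates, with every link used at every step except possibly the last.

**Corollary:** The same conclusion holds for every connected undirected Cayley graph of degree d ≥ 2 with N ≥ d^C nodes which satisfies one of the following conditions:

a) it is edge-transitive, which includes every Cayley graph with a complete rotation;

b) it contains no K_4;

c) S = S_0 ∪ S_0⁻¹ for a minimal generating set S_0.

Proof: These graphs are d-connected, by [12], [13] for a), by [12] for b), and by [20] for c). ∎

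Part a) removes the conditions on short orbits in [4] and [6] when N ≥ d^C. Part b) covers all but finitely many tori, over all dimensions and all side lengths at least 3, equal or not. It also covers all but finitely many pancake graphs, cube-connected cycles and wrapped butterflies.

Without the connectivity assumption, the bound can fail, but only by an additive term when the diameter is not too large.

**Proposition 5:** a) There are infinitely many Cayley graphs of degree 9 with T > max(D, ⌈(N−1)/d⌉), where D is the diameter.

b) For C large enough, every Cayley network of degree d ≥ 2 with D ≤ N/d^C satisfies T ≤ (N−1)/d + d^C.

Proof: a) Take G = ℤ_2 × ℤ_a × ℤ_b with a > 1, a ≡ 1 and b ≡ 5 modulo 9, and

B = ℤ_2 × {(0,0), (±1,0), (0,±1)}.

Then 9 divides N−1, and D ≤ (a+b)/2 < (N−1)/9. A broadcast in (N−1)/9 steps needs a new piece on every link at every step. After its first step, two nodes which differ only in the first coordinate hold the same pieces. The link between them has nothing new to carry at the second step.

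b) The case of Proposition 2 is already settled. A p-ring has diameter at least ⌊N/(2p)⌋/p, so the network is not a p-ring.

Grow a set K from {1}, one node per step, until |K| = Φ(k_Φ) + 1. Proposition 3 gives |∂K| ≥ m > d². So some y ∈ ∂K satisfies sy ∉ K for every s with c_s(K) ≤ d. Add y in one more step.

The set K ∪ {y} admits a balanced step. Indeed the generators with c_s(K) ≤ d take sy, and each other generator has at least d options. This set is completable by Propositions 3 and 4. Translating the steps as in Proposition 1 gives T ≤ (N−1)/d + Φ(k_Φ) + 2. ∎

Thus the formula suggested by Faber [3] is false in general, and true for d-connected Cayley networks with N ≥ d^C.

## VI. CONCLUSION

In a Cayley network whose size is at least a fixed power of its degree, maximum connectivity guarantees an all-to-all broadcast in exactly ⌈(N−1)/d⌉ steps. For each degree, at most finitely many Cayley networks of maximum connectivity can therefore miss the bound. Rotations and divisibility conditions are not needed.

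Two questions remain open. The first is whether the condition N ≥ d^C can be removed. The proof needs room to build its reserve and does not cover small or dense networks. The second is whether the theorem extends to vertex-transitive networks which are not Cayley networks, where one broadcast tree can no longer simply be translated to every source.
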